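# On the Sharpness of Dennis's Condition for Secant Methods, and on the Convergence of Their Matrices

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An update method for a system $F(x)=0$ of $N$ equations in $N$ unknowns produces a sequence of points and a sequence of matrices. With unit step lengths it has the form

$$G_ns_n=-F(x_n),\qquad x_{n+1}=x_n+s_n,\qquad G_{n+1}=G_n+U_n(F(x_{n+1})).\tag{1}$$

The correction depends on a vector $v_n$, which we scale so that $v_n^Ts_n=1$. The single rank class of Broyden (1965) is

$$U_n(\mu)=\mu v_n^T.\tag{2}$$

When $F$ is a gradient and $G_0$ is symmetric, one has the double rank class of Dennis (1971b),

$$U_n(\mu)=\mu v_n^T+v_n\mu^T-(\mu^Ts_n)v_nv_n^T.\tag{3}$$

In Dennis's notation $v_n$ is a multiple of $G_n^Td_n$. Taking $v_n$ parallel to $s_n$ gives Broyden's method in (2) and the method of Powell (1970) in (3).

Dennis (1971a, 1971b) controlled the error in $G_n$ by products of the numbers $q_n=\|s_n\|\,\|v_n\|\ge1$. His argument gives local convergence in both classes when

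$$\sum_n(q_n-1)<\infty.\tag{4}$$

He left the scope of (4) open, and he raised the question whether any single rank method other than Broyden's has bounded deterioration. His estimate does not use the fact that the steps come from (1). One might therefore expect it to be very pessimistic. Indeed, on a linear system every single rank method terminates within $2N$ steps unless it breaks down, whatever the $q_n$ may be (Gay, 1979).

We prove three results. All concern a zero $x^*$ at which $A=F'(x^*)$ is nonsingular and near which $F'$ is Lipschitz.

**The condition (4).** Given numbers $\bar q_n\ge1$, allow every choice of $v_n$ with $q_n\le\bar q_n$. In the single rank class, for each $A$ with $N\ge2$, local convergence is guaranteed if and only if $\sum(\bar q_n-1)<\infty$. The same holds in the double rank class for each indefinite $A$ with $N\ge3$. If the double rank class is used only at minimizers, the exact condition for $N\ge2$ is $\bar q_n\to1$.

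**Uniqueness.** Let $N\ge3$, and let the direction of $v_n$ be a continuous function of the direction of $s_n$ alone. Up to a linear change of variables, Broyden's is the only such single rank method that is locally convergent. Likewise, Powell's is the only such double rank method that is locally convergent at all nondegenerate minimizers.

**The matrices.** For starting data near $(x^*,A)$, Broyden's matrices converge if $N\le2$, and Powell's converge if $N\le2$ or $A$ is definite. In every other case there is a $C^\infty$ problem on which the points converge superlinearly and the matrices have no limit.

The last result answers a question that, as far as we know, has been open since Broyden, Dennis and Moré (1973) proved superlinear convergence of the points. The matrices are known to converge when the steps are uniformly linearly independent (Powell, 1970; Moré and Trangenstein, 1976). Without that hypothesis, convergence was proved for DFP and BFGS at minimizers by Ge and Powell (1983), and for the restricted Broyden class by Stoer (1984). Mannel (2021a, 2021b) proved it for Broyden's method on systems with one nonlinear equation and on certain singular problems.

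All our counterexamples come from Theorem 2.5. It joins terminating runs on a linear problem into a single run on a smooth nonlinear problem. Interpolating quasi-Newton data by disjoint smooth bumps is a known device (Liu, Li and Wen, 2026), and Xu and Hu (2026) repeatedly perturb a BFGS run that is about to terminate. The additional idea here is to solve (1) backward, in which direction it is linear once the steps are fixed.

## 2. A general theorem

Norms are Euclidean or spectral unless marked otherwise, and we put $x^*=0$. In the double rank case, $F$ is always a gradient and $A$ and $G_0$ are symmetric.

**2.1 Definition.** A *method* consists of one of the formulae (2), (3) and, for each $n$, a set of *admissible* pairs $(s,v)$ with $v^Ts=1$. Every $s\ne0$ must occur in an admissible pair, and $(cs,v/c)$ must be admissible with $(s,v)$ for every $c\neq0$. A *run* is a sequence (1) that uses admissible pairs. It *terminates* if $F(x_n)=0$. It *breaks down* if $F(x_n)\ne0$ and $G_n$ is singular.

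We consider two kinds of method. The method *with bounds* $\bar q_n\ge 1$ admits at step $n$ all pairs with $\|s\|\|v\|\le\bar q_n$. A *rule* is a continuous map $V$ on $\mathbb R^N\setminus\{0\}$ with $V(s)^Ts=1$ and $V(cs)=V(s)/c$, and its method admits the pairs $(s,V(s))$. A rule is *Euclidean* if $V(s)=Ws/(s^TWs)$ with $W$ symmetric and positive definite.

**2.2 Definition.** A method is *locally convergent at $A$* if the following holds whenever $F(0)=0$, $F'(0)=A$ and $F'$ is Lipschitz near $0$. Every run with $(x_0,G_0)$ close enough to $(0,A)$ either terminates at $0$, or is infinite and converges to $0$.

A method is *divergent at $A$* if there is one $F\in C^\infty(\mathbb R^N,\mathbb R^N)$, with $F(x)-Ax$ vanishing to infinite order at $0$, such that every neighborhood of $(0,A)$ contains the starting data of an infinite run with $\|x_n\|\to\infty$.

Let $K$ be a Lipschitz constant for $F'$ on a ball about $0$. Write

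$$E_n=G_n-A,\qquad e_n=\|x_n\|,\qquad \sigma_n=s_n/\|s_n\|,\qquad Q_n=I-s_nv_n^T,$$

and define $\nu_n$ by $F(x_{n+1})-F(x_n)=As_n+\|s_n\|\nu_n$. Inside the ball, $\|\nu_n\|\le K\max(e_n,e_{n+1})$. From (1),

$$F(x_{n+1})=\|s_n\|(\nu_n-E_n\sigma_n).\tag{5}$$

In the two classes respectively, this gives

$$E_{n+1}=E_nQ_n+U_n(\|s_n\|\nu_n),\qquad E_{n+1}=Q_n^TE_nQ_n+U_n(\|s_n\|\nu_n).\tag{6}$$

In both classes $U_n(\mu)s_n=\mu$ and $\|U_n(\mu)\|\le3q_n^2\|\mu\|/\|s_n\|$. Since $\|Q_n\|\le q_n$,

$$\|E_{n+1}\|\le q_n^2(\|E_n\|+3\|\nu_n\|).\tag{7}$$

Finally, put $\eta_0=1/(8\|A^{-1}\|)$. The identity $G_nx_{n+1}=E_nx_n-(F(x_n)-Ax_n)$ shows that

$$\|E_n\|\le\eta_0,\quad Ke_n\le\eta_0\quad\Longrightarrow\quad G_n\text{ is nonsingular and }e_{n+1}\le e_n/2.\tag{8}$$

**2.3 Lemma** (after Dennis, 1971b). *If $\sum(\bar q_n-1)<\infty$, the method with bounds $\bar q_n$, in either class, is locally convergent at every nonsingular $A$. So is the method of any Euclidean rule.*

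**Proof:** The product $C=\prod\bar q_n^2$ is finite. For small $e_0$ and $\|E_0\|$, induction with (7) and (8) gives

$$e_{n+1}\le e_n/2,\qquad \|E_n\|\le C(\|E_0\|+6Ke_0).\tag{9}$$

For a Euclidean rule, replace $x,F,G$ by $W^{1/2}x$, $W^{-1/2}F$, $W^{-1/2}GW^{-1/2}$. This gives the case $q_n=1$. ∎

We now turn to the converse direction.

**2.4 Definition.** A *segment* is a finite run for the linear map $x\mapsto Ax$, with at least one step and with distinct points, which terminates or breaks down.

A *chain* is a sequence of segments, each starting with the final matrix of its predecessor but from an arbitrary point. Either there are infinitely many segments and all terminate, or there are finitely many and exactly the last one breaks down. Steps are numbered consecutively through the chain, and admissibility refers to this numbering.

**2.5 Theorem.** *Fix a method and a nonsingular $A$. For $i=1,2,\dots$ let a chain be given, with matrices $\bar G^i_n$. Then there are a $C^\infty$ map $F$, with $F(x)-Ax$ a gradient that vanishes to infinite order at $0$, and infinite runs $(x_n^i,G_n^i)$ of the method on $F$, with the following properties.*

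(a) *$x_0^i\to0$ as $i\to\infty$.*

(b) *$\|G_n^i-\bar G_n^i\|\le1/(i+n)$ for every index $n$ that occurs in chain $i$.*

(c) *As $n\to\infty$, $x_n^i\to0$ if chain $i$ is infinite, and $\|x_n^i\|\to\infty$ if it breaks down.*

*In particular, if chains that break down can start arbitrarily near the matrix $A$, the method is divergent at $A$.*

**Proof:** We first construct the values $g_n$ that $F$ will take at the points $x_n$. Call a list of triples $(x_n,g_n,G_n)$ and pairs $(s_n,v_n)$ *consistent* if

$$x_{n+1}=x_n+s_n,\qquad G_ns_n=-g_n,\qquad G_{n+1}=G_n+U_n(g_{n+1}).$$

Because $U_n(\mu)s_n=\mu$, these equations are equivalent to

$$x_n=x_{n+1}-s_n,\qquad g_n=g_{n+1}-G_{n+1}s_n,\qquad G_n=G_{n+1}-U_n(g_{n+1}).\tag{10}$$

We may therefore change the last triple of a finite list at will, keep all the pairs, and restore consistency by (10). The earlier triples depend continuously on the last. In the double rank case symmetry is preserved.

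We build one list for each chain, in stages $k=1,2,\dots$. Each stage treats one chain, and each chain is treated infinitely often. When a nonzero point $\bar x$ is created, we reserve a closed ball of radius $2r$ about it. These balls are to be pairwise disjoint and to miss $0$, with $r\le2^{-l}$ for the $l$th ball. A stage consists of one of three operations.

*Attaching a segment.* Suppose the chain has an unused segment. Its list is then empty or ends with $(0,0,\bar G^i_m)$. Multiply the points and steps of the next segment by $t>0$, and divide its vectors $v$ by $t$. The result is a segment with the same matrices.

Take $t$ so small that the new points lie within $2^{-k}$ of $0$ and outside all reserved balls. Append the triples $(\bar x,A\bar x,\bar G_n^i)$ of this segment, the first of them replacing $(0,0,\bar G_m^i)$. Then apply (10) to the older triples.

Give each new triple with $\bar x\ne0$ a ball, say the $l$th, and require that at all later stages

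$$\|x-\bar x\|<r,\qquad\|g-Ax\|<r^l,\qquad\|G-\bar G_n^i\|<\zeta.\tag{11}$$

Here $0<\zeta\le1/(i+n)$, and $\zeta<1/\|(\bar G_n^i)^{-1}\|$ if that inverse exists. The older triples are subject to finitely many such open conditions. Their changes tend to zero with $t$. We take $t$ small enough that all these conditions persist and no older triple moves by more than $2^{-k}$.

*Leaving the origin.* Suppose the list ends with a breakdown $(x_m,g_m,G_m)$. Choose a unit vector $z$ with $G_mz=0$ and a symmetric matrix $Z$ with $Zz=-g_m$. For large $R$ put

$$G'=G_m+Z/R+\tau I,\qquad g'=g_m-\tau Rz,$$

where $0<\tau<R^{-2}$ is chosen to make $G'$ nonsingular. Then $G'(Rz)=-g'$, and $(g',G')\to(g_m,G_m)$ as $R\to\infty$.

Replace the last triple by $(x_m,g',G')$ and apply (10). For large $R$ the conditions (11) persist. Also, $x_{m+1}=x_m+Rz$ has norm greater than $k$ and lies outside all reserved balls. Create this point, with $s_m=Rz$. The triples of this list will not be changed again.

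*Continuing outward.* At later visits to that chain we have a nonsingular $G_n$, a step with $G_ns_n=-g_n$, and the point $x_{n+1}$. Choose an admissible $v_n$ and put

$$g_{n+1}=\theta g_n,\qquad G_{n+1}=G_n+\theta U_n(g_n),\qquad s_{n+1}=\frac{\theta}{1-\theta}s_n.$$

Then $G_{n+1}s_{n+1}=-g_{n+1}$, and $G_{n+1}$ is nonsingular for all but finitely many $\theta$. Take such a $\theta$ so near $1$ that $x_{n+2}=x_{n+1}+s_{n+1}$ has norm greater than $k$ and lies outside all reserved balls. Create this point.

As $k\to\infty$, every triple converges. The limiting lists are consistent, their matrices are nonsingular, and (11) holds with weak inequalities. Properties (a), (b) and (c) follow.

Let $y_l$ be the limiting point belonging to the $l$th ball, which has radius $2r_l$. Let $p_l$ be the corresponding value of $g-Ax$. Choose a smooth function $\chi$ that is supported in the unit ball and equals $1$ near $0$, and set

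$$F(x)=Ax+\nabla\sum_l\chi\!\left(\frac{x-y_l}{r_l}\right)p_l^T(x-y_l).$$

The supports are disjoint, so $F$ takes the required values. The terms belonging to points created by the last two operations form a locally finite sum. For the other terms, the derivatives of order $j$ are $O(r_l^{\,l+1-j})$ by (11), so their sum converges in every $C^j$ norm. Each term vanishes near $0$. Hence $F$ is smooth, and all derivatives of $F(x)-Ax$ vanish at $0$. ∎

## 3. The single rank methods

Errors of rank one supply all the chains we need. Fix $u,v'$ with $u^Tv'=1$. For $w\perp u$ and a pair $(s,v)$, put

$$\tilde w=w-(s^Tw)v,\qquad\kappa=u^T\tilde w,\qquad w^+=\tilde w-\kappa v'.\tag{12}$$

Then $w^+\perp u$. We call $w\to w^+$ a *move* of *weight* $\kappa$. It counts as one step if $s^Tw=0$, as two steps if $s^Tw\ne0$ and $\kappa=0$, and as three steps otherwise. Its first step uses the pair $(s,v)$, and any others use $(u,v')$. A sequence of moves is admissible if all these pairs are.

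**3.1 Lemma.** *Suppose that weights of arbitrarily large modulus occur in finite admissible sequences of moves from a fixed $w_0$. Then the single rank method is divergent at every nonsingular $A$.*

**Proof:** For $\lambda\ne0$ put $G(w)=A(I+\lambda uw^T)$, so that $\det G(w)=(1+\lambda u^Tw)\det A$. Given a move, start the linear problem with the matrix $G(w)$ at $x_0=-s-\lambda(s^Tw)u$. The first step is $s$, and by (6),

$$x_1=-\lambda(s^Tw)u,\qquad G_1=G(\tilde w).$$

If $s^Tw=0$, the run has terminated. If $1+\lambda\kappa=0$, it has broken down. Otherwise the next step is parallel to $u$, and

$$x_2=\frac{\lambda\kappa}{1+\lambda\kappa}\,x_1,\qquad G_2=G(w^+).$$

Either $x_2=0$, or $G_2u=Au$ gives $x_3=0$. In every case the points are distinct. Thus each move with $1+\lambda\kappa\neq0$ gives a terminating segment from $G(w)$ to $G(w^+)$ with the stated number of steps.

Given a finite sequence with a nonzero weight, stop it at the first move whose weight $\kappa$ has the largest modulus, and take $\lambda=-1/\kappa$. The earlier segments terminate and the last one breaks down. As $|\kappa|\to\infty$ we have $G(w_0)\to A$, so Theorem 2.5 applies. ∎

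**3.2 Theorem.** *Let $N\ge2$ and let $A$ be nonsingular. The single rank method with bounds $\bar q_n$ is locally convergent at $A$ if $\sum(\bar q_n-1)<\infty$, and divergent at $A$ otherwise.*

**Proof:** The first assertion is Lemma 2.3. For the second, take orthonormal vectors $a,b$. Given $q>1$, define $\theta\in(0,\pi/4)$ by $\cos2\theta=1/q$, and put

$$s=b\cos\theta+a\sin\theta,\qquad v=q(b\cos\theta-a\sin\theta).\tag{13}$$

Then $v^Ts=1$, $\|s\|\|v\|=q$, and

$$a-(s^Ta)v=\frac{1+q}{2}\,a-\frac{\sqrt{q^2-1}}{2}\,b.\tag{14}$$

Take $u=v'=b$. For $c\ne0$, the pair (13) gives a three-step move from $ca$ to $\frac12(1+q)ca$. The pair $(b,b)$ gives an idle one-step move that leaves $ca$ fixed.

The series $\sum(\bar q_n-1)$ diverges on some residue class modulo $4$. At each $n$ in that class with $\bar q_n>1$, begin the move (13) with $q=\bar q_n$. Fill the remaining steps with idle moves. This sequence is admissible, and $c\to\infty$ because $\prod\frac12(1+\bar q_n)$ diverges on the class.

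After any of these moves we may finish with $s=v=(a+b)/\sqrt2$. That move has weight $-c/2$, so Lemma 3.1 applies. ∎

To treat rules we need two lemmas. The first is the familiar calculation that relates successive projections to the Gauss–Seidel iteration.

**3.3 Lemma.** *If the $m\times m$ matrix $\Gamma=(s_i^Tv_j)$ has negative determinant, then*

$$T=(I-v_ms_m^T)\cdots(I-v_1s_1^T)$$

*has an eigenvector in $\operatorname{span}(v_1,\dots,v_m)$ with a real eigenvalue $\rho>1$.*

**Proof:** The $v_j$ are independent, and their span is invariant under $T$. Applying the factors in turn to $w$ gives $Tw=w-\sum c_iv_i$, where

$$c_i=s_i^Tw-\sum_{j<i}\Gamma_{ij}c_j.$$

In the basis $v_j$, the restriction of $I-T$ therefore has the matrix $(I+L)^{-1}\Gamma$, where $L$ is the strictly lower triangular part of $\Gamma$. So the monic characteristic polynomial of the restriction of $T$ has the value $\det\Gamma<0$ at $1$. It must have a root greater than $1$. ∎

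**3.4 Lemma.** *Let $N\ge3$ and let $V$ be a rule that is not Euclidean. Then at least one of the following holds.*

(i) *$\det(s_i^TV(s_j))<0$ for some $s_1,s_2,s_3$.*

(ii) *$V(s)=Ws/(s^TWs)$, where $W\ne W^T$ and $W+W^T$ is positive definite.*

**Proof:** Suppose that (i) fails.

*Planes go to planes.* Let $\Pi$ be a two-dimensional subspace. Choose a basis $s_1,s_2$ with $s_2^TV(s_1)=0$, so that $\det(s_i^TV(s_j))_{i,j\le2}=1$. Let $\Pi'$ be the plane spanned by $V(s_1)$ and $V(s_2)$. No nonzero vector of $\Pi'$ is orthogonal to $\Pi$.

Take $0\neq s\in\Pi$, $z\perp\Pi'$ and $s_3=s+tz$. Row operations reduce the determinant in (i) to $t\,z^TV(s+tz)$. This is nonnegative for both signs of $t$, so $z^TV(s)=0$ by continuity. Hence $V$ maps $\Pi\setminus\{0\}$ into $\Pi'$.

*The induced map on lines is injective.* Suppose that $s,s'$ are independent and that $V(s),V(s')$ are both parallel to $v\neq 0$. Let $X$ be a three-dimensional subspace containing $s$ and $s'$. Then $\Pi=X\cap v^\perp$ is a plane, and $v\notin\Pi'$.

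Take $x\in\Pi$ outside $\operatorname{span}(s,s')$. A nearby $x'\in\Pi$ can be written $x'=\alpha s+y$, with $y\in\operatorname{span}(s',x)$ near $x$. The first part of the proof gives $V(y)\in\operatorname{span}(v,V(x))$. By continuity $V(y)$ is not parallel to $v$. A second application, to the plane of $s$ and $y$, gives $V(x')\in\operatorname{span}(v,V(x))$.

Since also $V(x')\in\Pi'$, it follows that $V(x')$ is parallel to $V(x)$. The line of $V$ is thus locally constant on $\Pi$ outside one line. By continuity it is constant on $\Pi\setminus\{0\}$, which contradicts $\dim\Pi'=2$.

*Conclusion.* On the unit sphere, $V/\|V\|$ is homotopic to the identity, because $V(s)^Ts>0$. It is therefore onto. The fundamental theorem of projective geometry (Berger, 1987, §5.4) says that a bijection of a real projective space of dimension at least two which takes collinear points to collinear points is induced by a linear map. Thus $V(s)$ is parallel to $Ws$ for some nonsingular $W$. The form $s^TWs$ has no nontrivial zero, so we may take it positive. Since $V$ is not Euclidean, (ii) holds. ∎

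In case (ii) we shall use the following construction. Put $R=W^{-1}$, whose symmetric part is also positive definite. For independent vectors $y,z$, let $\rho=z^TRy/(z^TRz)$ and $s=R(y-\rho z)$. Then $s\perp z$ and $V(s)$ is parallel to $y-\rho z$. Consequently

$$y-(s^Ty)V(s)=\frac{z^TRy}{z^TRz}\,z.\tag{15}$$

Since $R\neq R^T$, there are vectors $a,b$, orthonormal for the symmetric part of $R$, with $b^TRa=-a^TRb=k>0$. Put $\alpha=2\pi/m$ and $a_j=a\cos j\alpha+b\sin j\alpha$. For large even $m$ we have $\cos\alpha>0$ and

$$a_j^TRa_j=1,\qquad a_{j+1}^TRa_j=\cos\alpha+k\sin\alpha>1,\qquad a_m=a_0.\tag{16}$$

**3.5 Theorem.** *Let $N\ge3$ and let $A$ be nonsingular. The single rank method of a rule $V$ is locally convergent at $A$ if $V$ is Euclidean, and divergent at $A$ otherwise.*

**Proof:** By Lemma 2.3 we may suppose that $V$ is not Euclidean. It suffices to find $u$ and a sequence of moves, with $v'=V(u)$, that takes some $w\ne0$ to $\rho w$ with $\rho>1$.

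Indeed, we can repeat that sequence $j$ times and then make a move with $s=u+tw$. Its weight is $-\rho^jt\|w\|^2u^TV(s)$. For a fixed small $t\ne0$ this is unbounded in $j$, so Lemma 3.1 applies.

In case (i) of Lemma 3.4, take $u=s_3$. For $j=1,2$ put

$$\tilde v_j=V(s_j)-(u^TV(s_j))V(u).$$

These vectors are orthogonal to $u$, and the move with step $s_j$ is $w\mapsto(I-\tilde v_js_j^T)w$. The matrix $(s_i^T\tilde v_j)_{i,j\le2}$ is the Schur complement of the last diagonal entry, which is $1$, of the matrix in (i). It therefore has negative determinant, and Lemma 3.3 supplies $w$.

In case (ii), take $u\neq0$ orthogonal to $a$ and $b$. By (15) and (16) there is a move of weight zero from $a_j$ to $(\cos\alpha+k\sin\alpha)a_{j+1}$. After $m$ moves we have returned to a larger multiple of $a_0$. ∎

## 4. The double rank methods

Let $A$ be symmetric and nonsingular, and put $M=A^{-1}$. In this section a *move* with the pair $(s,v)$ is a passage

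$$w\to w^+=w-(s^Tw)v$$

of one of two kinds. If $s^Tw=0$, the move is idle and counts as one step. If $s^Tw\ne0$, we require

$$w^TMw^+=0,\tag{17}$$

and the move counts as two steps. The second step is parallel to $Mw$ and may use any admissible vector. The *weight* of a move is $\kappa=(w^+)^TMw^+$.

**4.1 Lemma.** *Suppose that weights of arbitrarily large modulus occur in finite admissible sequences of moves from a fixed $w_0$. Then the double rank method is divergent at $A$.*

**Proof:** For $\lambda\neq0$ put $G(w)=A+\lambda ww^T$, so that $\det G(w)=(1+\lambda w^TMw)\det A$. If $G(w)$ is nonsingular, start the linear problem with this matrix at $x_0=-MG(w)s$. The first step is $s$, and

$$x_1=-\lambda(s^Tw)Mw,\qquad G_1=G(w^+).$$

An idle move has now terminated. Otherwise $x_1\ne0$, and (17) gives $G_1x_1=Ax_1$. The run then breaks down if $1+\lambda\kappa=0$, and terminates with $x_2=0$ and $G_2=G_1$ if not.

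Take a sequence whose largest weight in modulus exceeds $|w_0^TMw_0|$. Stop it at the first move attaining that modulus, and put $\lambda=-1/\kappa$. This gives a chain that breaks down. As in Lemma 3.1, Theorem 2.5 completes the proof. ∎

Condition (17) explains the role of the signature of $A$. It permits arbitrarily small turns of $w$ only near vectors with $w^TMw=0$.

**4.2 Theorem.** *Let $N\ge3$ and let $A$ be symmetric, nonsingular and indefinite. The double rank method with bounds $\bar q_n$ is locally convergent at $A$ if $\sum(\bar q_n-1)<\infty$, and divergent at $A$ otherwise.*

**Proof:** Again only divergence needs proof. Choose a unit vector $a$ with $a^TMa=0$. The form $M$ induces a nondegenerate form on $\{y:a^TMy=0\}/\operatorname{span}(a)$, a space of dimension $N-2\geq1$. So there is a vector $b$ with $a^TMb=0$ and $b^TMb\ne0$. After subtracting a multiple of $a$ and scaling, we may assume that $a,b$ are orthonormal.

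Starting from $ca$, use the pair (13) and then the pair $(b,b)$. Both passages satisfy (17), because $a$ is $M$-orthogonal to the whole plane of $a$ and $b$. By (14), these four steps take $ca$ to $\frac12(1+q)ca$.

Schedule them on a residue class modulo $4$, with idle moves between them, as in Theorem 3.2. Then $c\to\infty$. A final move with $s=v=(a+b)/\sqrt2$ takes $ca$ to $c(a-b)/2$ and has weight $c^2b^TMb/4$. Apply Lemma 4.1. ∎

At a minimizer, symmetry provides a margin that the single rank methods lack.

**4.3 Lemma.** *Let $A$ be definite. There is a number $q_*>1$, depending on $A$, such that the double rank method with constant bound $q_*$ is locally convergent at $A$. Runs that start close enough to $(0,A)$ satisfy $\sum\|G_{n+1}-G_n\|<\infty$.*

**Proof:** Changing signs if necessary, assume that $A$ is positive definite. Choose $c\in(0,1]$ so that $y^TGy\ge c\|y\|\|Gy\|$ for all $y$ and all symmetric $G$ with $\|G-A\|\le3\eta_0$. Put $\tau=c/(12N)$ and $q_*^2=1+\tau^2$.

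Write $P_n=I-\sigma_n\sigma_n^T$ and $r_n=\|E_n\sigma_n\|$. Then $Q_n=P_n-\sigma_nh_n^T$ with $\|h_n\|\le\tau$, so (6) becomes

$$E_{n+1}=P_nE_nP_n+Z_n,\qquad\|Z_n\|\le3\tau r_n+6\|\nu_n\|.\tag{18}$$

Let $6Ke_0\le\eta_0$, and suppose inductively that $\|E_n\|\le\eta_0$ for $n<m$. By (7) and (8), $\sum_{n<m}\|\nu_n\|\le2Ke_0$ and $\|E_m\|\le3\eta_0$. We may assume that $x_m\ne0$. Since $F(x_{n+1})=-G_{n+1}s_{n+1}$, equation (5) gives

$$cr_n\le|\sigma_{n+1}^TE_n\sigma_n|+2\|\nu_n\|\qquad(n<m).\tag{19}$$

Define

$$S_0=\|E_0\|I,\qquad S_{n+1}=P_nS_nP_n+\|Z_n\|I,\qquad t_n=\sigma_n^TS_n\sigma_n.$$

Then $-S_n\preceq E_n\preceq S_n$, and polarization gives $|y^TE_nz|\le\frac12(y^TS_ny+z^TS_nz)$. Split $\sigma_{n+1}$ into $P_n\sigma_{n+1}$ and a multiple of $\sigma_n$. It follows that

$$|\sigma_{n+1}^TE_n\sigma_n|\le\tfrac12t_{n+1}+\tfrac32t_n.$$

Also $\operatorname{tr}S_{n+1}=\operatorname{tr}S_n-t_n+N\|Z_n\|$ and $t_m\le\operatorname{tr}S_m$. Therefore

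$$\sum_{n\le m}t_n\le N\Big(\|E_0\|+\sum_{n<m}\|Z_n\|\Big).$$

Summing (19) and using (18), we obtain

$$c\sum_{n<m}r_n\le2N\|E_0\|+6N\tau\sum_{n<m}r_n+(24N+4)Ke_0.$$

Here $6N\tau=c/2$. Moreover $\|E_{n+1}-E_n\|\le6(r_n+\|\nu_n\|)$ by (5). Hence

$$\sum_{n<m}\|E_{n+1}-E_n\|\le C(\|E_0\|+Ke_0),$$

with $C$ independent of $m$. For small starting errors this gives $\|E_m\|\le\eta_0$. The induction is complete, and both assertions follow. ∎

**4.4 Theorem.** *Let $N\ge2$. The double rank method with bounds $\bar q_n$ is locally convergent at every positive definite $A$ if $\bar q_n\to1$. Otherwise it is divergent at some positive definite $A$.*

**Proof:** If $\bar q_n\to1$, then $\bar q_n\le q_*$ from some index on. Use (7) and (8) up to that index, and Lemma 4.3 afterward.

Otherwise $\bar q_n\ge q$ infinitely often for some $q>1$. For this $q$, choose a positive definite $M$ for which $a$ and the vector (14) are orthogonal. The pairs (13) and $(b,b)$ again give two moves that take $ca$ to $\frac12(1+q)ca$. Begin them at infinitely many indices with $\bar q_n\ge q$, spaced at least four apart, and use idle moves between them. The weights $c^2a^TMa$ are unbounded, so Lemma 4.1 applies. ∎

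**4.5 Theorem.** *Let $N\ge3$. If the rule $V$ is Euclidean, its double rank method is locally convergent at every nonsingular symmetric $A$. If not, that method is divergent at some positive definite $A$.*

**Proof:** The first assertion is Lemma 2.3. For the second, it suffices by Lemma 4.1 to find a positive definite $M$ and moves that take some $w_0\ne0$ to $\rho w_0$ with $\rho>1$.

In case (i) of Lemma 3.4, apply Lemma 3.3 with $v_j=V(s_j)$, and let $w_0$ be the eigenvector. Apply the three factors to it in turn, omitting any that leaves the current vector fixed. This gives $w_0,w_1,\dots,w_p=\rho w_0$. Here $p\ge2$, since a projection has no eigenvalue greater than $1$.

The $p$ successive differences are nonzero multiples of independent vectors $v_j$, and they lie in the span of $w_0,\dots,w_{p-1}$. Thus $w_0,\dots,w_{p-1}$ are independent. Choose a positive definite $M$ for which they are mutually orthogonal. Every passage then satisfies (17).

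In case (ii), take $z\notin\operatorname{span}(a,b)$ and put $b_j=a_j+(-1)^j\epsilon z$. Since $m$ is even, $b_m=b_0$. For small $\epsilon>0$, (15) and (16) give passages from $b_j$ to $\rho_jb_{j+1}$ with every $\rho_j>1$. Choose a positive definite $M$ for which $a,b,\epsilon z$ are orthogonal, with squared lengths $1,1,\cos\alpha$. Then

$$b_j^TMb_{j+1}=\cos\alpha-\cos\alpha=0,$$

so these passages are moves. ∎

## 5. Convergence of the matrices

We now take $q_n=1$ for all $n$. Broyden, Dennis and Moré (1973) proved that, under the hypotheses on $F$ in Definition 2.2, the points of Broyden's and Powell's methods converge Q-superlinearly when $A$ is nonsingular and $(x_0,G_0)$ is close enough to $(0,A)$.

**5.1 Theorem.** *Let $A$ be nonsingular, and symmetric in the case of Powell's method.*

(a) *Consider Broyden's method with $N\le2$, or Powell's method with $N\le2$ or $A$ definite. Let $F(0)=0$ and $F'(0)=A$, with $F'$ Lipschitz near $0$. Then $G_n$ converges in every infinite run that starts close enough to $(0,A)$.*

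(b) *In all other cases there is a $C^\infty$ map $F$, with $F(0)=0$ and $F'(0)=A$, for which runs starting arbitrarily near $(0,A)$ have $x_n\to0$ Q-superlinearly while $G_n$ has a continuum of limit points. For Powell's method, $F$ is a gradient.*

**Proof of (a):** Lemma 4.3 covers Powell's method for definite $A$. If $N=1$, then $E_{n+1}\sigma_n=\nu_n\to0$. Let $N=2$. By (9), $e_n$ decreases at least geometrically. With $r_n=\|E_n\sigma_n\|$, equation (6) gives, in the Frobenius norm,

$$\|E_{n+1}\|_F\le(\|E_n\|_F^2-r_n^2)^{1/2}+O(e_n).$$

Hence $\|E_n\|_F$ has a limit $\ell$, and $r_n\to0$. By (5), $E_{n+1}-E_n\to0$. We may assume that $\ell>0$.

Choose unit vectors $w_n\perp s_{n-1}$ with $w_n^Tw_{n+1}\ge0$. Put $a_n=E_nw_n$ and $\theta_n=|w_n^T\sigma_n|$. The secant equation gives $E_n\sigma_{n-1}=\nu_{n-1}$, so

$$E_n=a_nw_n^T+O(e_{n-1}).\tag{20}$$

Thus $\|a_n\|\to\ell$ and $\theta_n\to0$. Also $\|w_{n+1}-w_n\|\le2\theta_n$.

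For Broyden's method,

$$a_{n+1}=E_nw_{n+1}=(w_n^Tw_{n+1})a_n+O(e_{n-1}).$$

For large $n$ the unit vectors $a_n/\|a_n\|$ therefore have summable increments, and $a_n\to a\ne0$.

For Powell's method, symmetry gives $a_n=\lambda_nw_n+O(e_{n-1})$ with $\lambda_n=w_n^TE_nw_n$. Since $|\lambda_n|\to\ell$ and $\lambda_{n+1}-\lambda_n\to0$, the sequence $\lambda_n$ has a nonzero limit. In both cases it remains to show that $w_n$ converges.

Let $J=\{n:\theta_n>\sqrt{e_{n-1}}\}$. The increments $\|w_{n+1}-w_n\|$ with $n\notin J$ have a finite sum. As $n\to\infty$ in $J$, equations (5) and (20) show that the angle between the lines of $F(x_{n+1})$ and $a_n$ tends to zero.

But $F(x_{n+1})$ is parallel to $G_{n+1}\sigma_{n+1}=A\sigma_{n+1}+o(1)$. Also $w_n^T\sigma_{n+1}\to0$, because $w_{n+2}\perp\sigma_{n+1}$. It follows that

$$w_n^TA^{-1}a_n\to0\qquad(n\in J).$$

Along $J$, therefore, $w_n$ approaches a finite set $\Omega$. For Broyden's method, $\Omega$ consists of the unit solutions of $w^TA^{-1}a=0$. For Powell's, it consists of the unit solutions of $w^TA^{-1}w=0$. If there are none, $J$ is finite.

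Suppose that $w_n$ does not converge. Its increments tend to zero, so its set of limit points is connected, and hence infinite. Choose a limit point outside $\Omega$, and a closed neighborhood of it that excludes $\Omega$ and some other limit point. The sequence travels infinitely often from near the first point to the outside of this neighborhood. So the increments that begin inside the neighborhood have an infinite sum. Only finitely many of them have $n\in J$, which is a contradiction.

**Proof of (b):** We use the familiar fact that many small projections can turn a vector through any angle with little loss of length.

Let $z_j$ be nonzero vectors whose consecutive angles $\vartheta_j\in(0,\pi/2)$ are square summable. Put $w_0=z_0$, and let $w_{j+1}$ be the orthogonal projection of $w_j$ on the line of $z_{j+1}$. Then $\|w_j\|$ has a positive limit, since $\prod\cos\vartheta_j>0$. If $s$ is a unit vector parallel to $w_j-w_{j+1}$, then

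$$w_{j+1}=w_j-(s^Tw_j)s.\tag{21}$$

Put $\omega_0=0$ and $\omega_{j+1}=\omega_j+1/(j+j_0)$, with $j_0$ large.

For Broyden's method with $N\ge3$, choose orthonormal $u,a,b$ and put $z_j=a\cos\omega_j+b\sin\omega_j$. With $v=s$ and $v'=u$, each passage (21) is a move (12) of weight zero. The proof of Lemma 3.1 gives, for every $\lambda\ne0$, an infinite chain through the matrices $A(I+\lambda uw_j^T)$.

For Powell's method with $N\ge3$ and $A$ indefinite, choose $u,a,b$ whose Gram matrix for $M$ or $-M$ is $\operatorname{diag}(-1,1,1)$. With $\alpha_j=(\omega_{j+1}-\omega_j)/2$, put

$$z_{2j}=u+a\cos\omega_j+b\sin\omega_j,$$

$$z_{2j+1}=u\cos\alpha_j+a\cos(\omega_j+\alpha_j)+b\sin(\omega_j+\alpha_j).$$

Direct substitution gives $z_j^TMz_{j+1}=0$ for every $j$. The consecutive Euclidean angles are positive and $O(1/(j+j_0))$. Each passage (21) thus satisfies (17). Since $w_j$ is bounded, the proof of Lemma 4.1 gives, for every small $\lambda\ne0$, an infinite chain through the matrices $A+\lambda w_jw_j^T$.

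In both cases $\omega_j\to\infty$ with increments tending to zero. The limit points of the chain's matrices therefore fill a nonconstant closed curve. Apply Theorem 2.5 to a sequence of these chains with $\lambda\to0$. By part (b) of that theorem, the matrices of each run have the same limit points as those of its chain. The starting data tend to $(0,A)$, so all but finitely many of the runs converge Q-superlinearly. ∎

## 6. Discussion

Finite termination on linear problems does not protect a secant method. Where the linear problem would terminate, an arbitrarily small nonlinearity can decide the next direction while the accumulated matrix error is kept. Theorem 2.5 allows this to happen as often as we please. That is why an estimate which ignores the origin of the steps can give the exact condition.

Theorems 3.2, 4.2 and 4.4 determine what can be guaranteed from bounds on $q_n$ alone. They do not say that every method violating (4) fails. DFP, for example, is locally convergent at nondegenerate minimizers (Broyden, Dennis and Moré, 1973). Its vector $v_n$ depends on the change in the gradient, so it is also outside Theorems 3.5 and 4.5.

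Those two theorems resemble Kakutani's (1939) characterization of Euclidean space by its projections, and they too need three dimensions. To see this, let $p$ be a norm on the plane that is $C^1$ away from $0$, and put $V(s)=\nabla p(s)/p(s)$. Each matrix $sV(s)^T$ has operator norm one for $p$, and its adjugate is $I-sV(s)^T$. All products of the $Q_n$ are therefore bounded. Iterating (6) gives a bound of the form (9), and hence local convergence, even if $p$ is not Euclidean.

Two questions remain. We have not determined the exact condition on $\bar q_n$ for the double rank class at saddle points in two variables. Also, our counterexamples are smooth but not analytic, and their starting data are specially chosen. We do not know whether the matrices in Theorem 5.1(b) can diverge on a polynomial problem, or from a set of starting data of positive measure.

## REFERENCES

[1] M. Berger (1987), *Geometry I*, Springer, Berlin.

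[2] C. G. Broyden (1965), "A class of methods for solving nonlinear simultaneous equations", Math. Comp. 19, pp 577-593.

[3] C. G. Broyden, J. E. Dennis and J. J. Moré (1973), "On the local and superlinear convergence of quasi-Newton methods", J. Inst. Math. Appl. 12, pp 223-245.

[4] J. E. Dennis (1971a), "On the convergence of Broyden's method for nonlinear systems of equations", Math. Comp. 25, pp 559-567.

[5] J. E. Dennis (1971b), "On some methods based on Broyden's secant approximation to the Hessian", Cornell University Computer Science report TR 71-101.

[6] D. M. Gay (1979), "Some convergence properties of Broyden's method", SIAM J. Numer. Anal. 16, pp 623-630.

[7] R. P. Ge and M. J. D. Powell (1983), "The convergence of variable metric matrices in unconstrained optimization", Math. Programming 27, pp 123-143.

[8] S. Kakutani (1939), "Some characterizations of Euclidean space", Japan. J. Math. 16, pp 93-97.

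[9] B. Liu, C. Li and Z. Wen (2026), "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596.

[10] F. Mannel (2021a), "Convergence properties of the Broyden-like method for mixed linear-nonlinear systems of equations", Numer. Algorithms 88, pp 853-881.

[11] F. Mannel (2021b), "On the convergence of Broyden's method and some accelerated schemes for singular problems", arXiv:2111.12393.

[12] J. J. Moré and J. A. Trangenstein (1976), "On the global convergence of Broyden's method", Math. Comp. 30, pp 523-540.

[13] M. J. D. Powell (1970), "A new algorithm for unconstrained optimization", in *Nonlinear Programming*, edited by J. B. Rosen, O. L. Mangasarian and K. Ritter, Academic Press, New York.

[14] J. Stoer (1984), "The convergence of matrices generated by rank-2 methods from the restricted β-class of Broyden", Numer. Math. 44, pp 37-52.

[15] J. Xu and J. Hu (2026), "A counterexample to a three-step convergence bound for BFGS with exact line search", arXiv:2611.02719.
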